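# A Minimum-Cut Approximation Algorithm for the Uniform Metric Labeling Problem Analyzed by a Halving Argument

Claude

*Autonomous unpublished manuscript*

Bracht, Meira, and Miyazawa gave an $8\log n$-approximation algorithm for the uniform metric labeling problem with $n\ge 2$ objects and $m$ labels, with running time experimentally estimated at $O(mn^{3.6})$. We give a short proof of a stronger statement: a deterministic 5-approximation can be computed with $O(mn^3\log n)$ arithmetic operations in the worst case. Our algorithm uses a different greedy rule, for which one inequality, summed over the labels, gives both the factor and the rate of convergence. The only result assumed is a cubic-time algorithm for minimum $s$–$t$ cut. We also prove directly the upper and lower bounds for the original greedy rule.

Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems; G.2.2 [**Discrete Mathematics**]: Graph Theory

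General Terms: Algorithms, Theory

Additional Key Words and Phrases: Approximation algorithms, metric labeling, minimum cuts

## 1. INTRODUCTION

Many classification tasks ask for labels that suit the individual objects and also keep related objects together. The *Uniform Metric Labeling Problem (UMLP)* models them as follows. We are given a set $P$ of $n\ge2$ objects, a set $L$ of $m$ labels, an *assignment cost* $c_{ul}\ge0$ for each object $u$ and label $l$, and a *separation cost* $w_{uv}\ge0$ for each unordered pair of objects. The value of a *labeling* $\phi:P\to L$ is

$$val(\phi)=\sum_{u\in P}c_{u\phi(u)}+\sum_{\{u,v\}:\,\phi(u)\ne\phi(v)}w_{uv},$$

and we seek a labeling of minimum value, denoted by $\mathrm{OPT}$. Running times count arithmetic operations and comparisons. Logarithms may be read in base 2 or base $e$.

The UMLP arises in image restoration and text categorization. It contains the Multiway Cut Problem and is therefore NP-hard [Dahlhaus et al. 1994]. Kleinberg and Tardos [1999] obtained factor 2 by rounding a linear program with $\Theta(mn^2)$ variables and constraints.

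Boykov et al. [2001] avoided linear programming by a local search whose moves are minimum cuts. They gave a short proof that local optima are 2-approximations, but it does not bound the number of moves. Gupta and Tardos [2000] bounded the number of randomly chosen moves in terms of the value of the initial solution. Together with a good initial solution, such as that of Lemma 3 below, their approach gives a guarantee like ours in expectation. Choosing the best move instead of a random one multiplies the number of cuts by $m$. Veksler [2015] needs only $m-1$ cuts, but her factor is $O(\log m)$ rather than $O(\log n)$.

Bracht et al. [2005, Theorem 11] obtained factor $8\log n$ in estimated time $O(mn^{3.6})$ with a greedy algorithm called GUL. Their proof analyzes an approximate greedy rule for Set Cover by linear programming duality and reduces the UMLP to a Set Cover instance of exponential size. It then reduces each greedy choice to the NP-hard Quotient Cut Problem. For that problem it invokes an algorithm of Freivalds [2003], whose running time is an experimental estimate.

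In this paper, we prove their theorem, with a constant factor and a worst-case time bound, without any of these steps. Our greedy rule minimizes a difference instead of a quotient, so each choice is an ordinary minimum cut. One pass over the labels, in any order, turns any labeling $\phi$ into one of value at most $\frac12val(\phi)+2\,\mathrm{OPT}$. The theorem follows by repeating the pass. In contrast with the local search analyses, we need neither a local optimum nor a separate, probabilistic convergence argument.

The ingredients have earlier sources. Stars and their costs come from Bracht et al., who adapted them from Jain et al. [2003]. Comparing a move with a class of an optimum labeling is the method of Boykov et al. and of Gupta and Tardos. Counting gains at half their value is the rule of the online cost-scaled greedy algorithm of Nikolakaki et al. [2021] for maximizing a submodular function minus a linear cost, and Lemma 2 is an analogue of their guarantee. Our contribution is to apply this rule to the costs that the objects currently pay, which we have not seen done for labeling.

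In Section 2, we bound the value of a labeling built from stars. In Section 3, we give the algorithm and prove the main theorem. Section 4, which the main theorem does not need, recovers the results on algorithm GUL itself. Section 5 contains concluding remarks.

## 2. A BOUND FOR LABELINGS OBTAINED FROM STARS

A *star* is a pair $(l,S)$ with $l\in L$ and $S\subseteq P$, where $S$ may be empty. Its cost is

$$g_l(S)=\sum_{u\in S}c_{ul}+\sum_{u\in S,\;v\in P\setminus S}w_{uv}.$$

Fix an optimum labeling and let $O_l$ be its set of objects with label $l$. The stars $(l,O_l)$ count each of its assignment costs once and each of its separation costs twice, so

$$\sum_{l\in L}g_l(O_l)\le 2\,\mathrm{OPT}.\tag{1}$$

The *share* of an object $u$ in a labeling $\phi$ is

$$p_u=c_{u\phi(u)}+\frac12\sum_{v:\,\phi(v)\ne\phi(u)}w_{uv}.$$

We write $p(S)=\sum_{u\in S}p_u$. Thus $p(P)=val(\phi)$.

LEMMA 1. *Let $\phi$ be a labeling with shares $p$. Consider a sequence of stars of total cost $G$, and let $R$ be the set of objects that lie in none of them. Let $\psi$ agree with $\phi$ on $R$ and give every other object the label of the first star containing it. Then $val(\psi)\le G+p(R)$.*

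PROOF. The term $p(R)$ pays for the assignments in $R$ and for the separated pairs inside $R$. Every other assignment is paid by the star that made it. For any other separated pair, take the first star that meets it. This star contains exactly one of the two objects, since otherwise both would receive its label. Hence it pays for the pair. □

## 3. A HALVING ALGORITHM FOR THE UNIFORM METRIC LABELING PROBLEM

In algorithm SWEEP (Figure 1), each object offers half of its share to the first star that covers it. Each label in turn takes its most profitable star. The set $U$ holds the objects not yet covered.

> ALGORITHM SWEEP$(\phi)$
>
> *Input:* A labeling $\phi$ of $P$.
> *Output:* A labeling $\psi$ of $P$.
>
> **1.** Compute the shares $p$ of $\phi$; $\psi\leftarrow\phi$; $U\leftarrow P$.
>
> **2.** For each $l\in L$, in any order, do
>
> **3.** &emsp; find $S_l\subseteq P$ minimizing $g_l(S_l)-\frac12\,p(S_l\cap U)$;
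>
> **4.** &emsp; $\psi(u)\leftarrow l$ for all $u\in S_l\cap U$; $U\leftarrow U\setminus S_l$.
>
> **5.** Return $\psi$.

Fig. 1. One pass over the labels.

Step 3 is a minimum cut computation. To the complete graph on $P$ with capacities $w$, add a vertex $s$ joined to each $u\in U$ with capacity $p_u/2$, and a vertex $t$ joined to each $u\in P$ with capacity $c_{ul}$. The cut with side $\{s\}\cup S$ has capacity $g_l(S)+\frac12p(U\setminus S)$. This is the objective of Step 3 plus the constant $\frac12p(U)$.

A minimum $s$–$t$ cut in a graph with $N$ vertices and nonnegative capacities can be found deterministically in time $O(N^3)$ [Goldberg and Tarjan 1988]. Hence SWEEP takes time $O(mn^3)$.

### 3.1 Analysis of the Algorithm

LEMMA 2. *If $\psi=\mathrm{SWEEP}(\phi)$, then $val(\psi)\le\frac12\,val(\phi)+2\,\mathrm{OPT}$.*

PROOF. Let $U_l$ be the set $U$ when label $l$ is considered, let $R$ be the final set $U$, and let $G=\sum_l g_l(S_l)$. Since $O_l$ is a candidate in Step 3 and $R\subseteq U_l$,

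$$g_l(S_l)-\tfrac12\,p(S_l\cap U_l)\;\le\; g_l(O_l)-\tfrac12\,p(O_l\cap R).\tag{2}$$

The sets $S_l\cap U_l$ partition $P\setminus R$, and the sets $O_l\cap R$ partition $R$. Summing (2) over $l$ and using (1), we get

$$G-\tfrac12\,p(P\setminus R)\le2\,\mathrm{OPT}-\tfrac12\,p(R).$$

By Lemma 1, $val(\psi)\le G+p(R)\le\frac12\,p(P)+2\,\mathrm{OPT}$. □

### 3.2 The Initial Labeling

A crude starting point suffices. We use the standard device of guessing the heaviest pair that the optimum separates.

LEMMA 3. *A labeling of value at most $n^2\,\mathrm{OPT}$ can be found in time $O(mn^2+n^3)$.*

PROOF. Starting from the empty graph on $P$, insert the pairs in nonincreasing order of $w$, as in the algorithm of Kruskal [1956]. The connected components pass through $n$ partitions of $P$. For each partition, give every component the single label of least total assignment cost, and evaluate this labeling. This takes time $O(mn+n^2)$ per partition. Return the best labeling found.

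Let $\tau\le\mathrm{OPT}$ be the largest cost of a pair separated by the optimum labeling, or $0$ if there is none. Consider the moment when exactly the pairs with $w_{uv}>\tau$ have been inserted. The optimum labeling is constant on each component, so our assignment cost is at most $\mathrm{OPT}$. Each pair that we separate costs at most $\tau$. The value is therefore at most $\mathrm{OPT}+\binom n2\tau\le n^2\,\mathrm{OPT}$. □

THEOREM 4. *For $n\ge2$, the UMLP has a deterministic $5$-approximation algorithm with worst-case time $O(mn^3\log n)$. In particular, it has an $8\log n$-approximation algorithm with worst-case time $O(mn^{3.6})$.*

PROOF. Start from the labeling of Lemma 3 and apply SWEEP $k=\lceil2\log_2n\rceil$ times. By Lemma 2, each application satisfies

$$val(\psi)-4\,\mathrm{OPT}\le\tfrac12\,\bigl(val(\phi)-4\,\mathrm{OPT}\bigr).$$

The final value is thus at most $(4+2^{-k}n^2)\,\mathrm{OPT}\le5\,\mathrm{OPT}$, and the total time is $O(kmn^3)$. Finally, $5<8\ln2\le8\log n$. □

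## 4. A DIRECT ANALYSIS OF ALGORITHM GUL

Bracht et al. [2005, Theorems 10 and 12] also bound the factor of GUL for an arbitrary quotient cut subroutine, and show that the bound is tight up to a constant. For completeness, we prove both facts.

The *amortized cost* of a star $(l,S)$ that meets $U$ is $g_l(S)/|S\cap U|$. Starting from $U=P$, algorithm GUL selects a star whose amortized cost is within a factor $f$ of the minimum. It gives label $l$ to $S\cap U$, removes $S$ from $U$, and repeats until $U$ is empty.

The star is found through the *Quotient Cut Problem*: given edge capacities and vertex weights, minimize the capacity of a cut divided by the weight of its lighter side, which must be positive. For each label $l$, add to the complete graph on $P$ a vertex joined to each object $u$ with capacity $c_{ul}$. Give weight $n$ to the new vertex, weight 1 to the objects in $U$, and weight 0 to the others. The cut with side $S\subseteq P$ then has quotient $g_l(S)/|S\cap U|$. Thus one call per label to an $f$-approximation algorithm yields the required star.

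The next proof is the textbook averaging argument for greedy covering (see Vazirani [2001], and Svitkina and Tardos [2010] for submodular costs). We write $H_r=\sum_{i=1}^r1/i$.

THEOREM 5. *Suppose that the Quotient Cut Problem on $n+1$ vertices has an $f$-approximation algorithm with time $T(n)$, including the time to read its input. With this subroutine,* GUL *is a $2fH_n$-approximation algorithm with time $O(nm\,T(n))$.*

PROOF. Suppose $|U|=r>0$. Since $\sum_l|O_l\cap U|=r$, inequality (1) shows that some star $(l,O_l)$ has amortized cost at most $2\,\mathrm{OPT}/r$. If the selected star covers $j\ge1$ new objects, it therefore costs at most

$$2f\,\mathrm{OPT}\cdot\frac jr\le2f\,\mathrm{OPT}\,(H_r-H_{r-j}).$$

These bounds telescope to $2fH_n\,\mathrm{OPT}$, and Lemma 1 applies with $R=\emptyset$. There are at most $n$ iterations, each with $m$ calls to the subroutine. □

The lower bound uses the instance of Bracht et al., with simpler constants.

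THEOREM 6. *For every $n\ge2$ and $\epsilon>0$, there is an instance on which* GUL*, with exact choices ($f=1$), has ratio at least $H_n/(1+n\epsilon)$.*

PROOF. Let $P=L=\{1,\dots,n\}$ and $c_{nn}=1$. For $i<n$, let $c_{ii}=0$, $c_{in}=\epsilon$, and $w_{in}=1/(n-i+1)$. All other assignment costs are 2, and all other separation costs are 0. Giving label $n$ to every object shows that $\mathrm{OPT}\le1+n\epsilon$.

Suppose $U=\{k,\dots,n\}$ with $k<n$, and let $r=|U|$. The star $(k,\{k\})$ has amortized cost $1/r$, and every other star is worse:

- A star containing object $n$ costs more than 1. Indeed, either its label is not $n$ and object $n$ costs 2, or object 1 adds $\epsilon$ or $w_{1n}$ to $c_{nn}$.
- A star $(l,S)$ with $n\notin S$ costs $\sum_{i\in S}(c_{il}+w_{in})$. All terms are positive. Those with $i\in U$ are at least $1/r$, with equality only if $i=l=k$.

By induction, each object $i<n$ receives label $i$. If object $n$ receives label $n$, the value is $H_n$. Any other label adds 1 to this value and saves at most $1/2$. □

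## 5. CONCLUDING REMARKS

We proved the theorem of Bracht et al., with a constant factor and a worst-case time bound, by summing inequality (2) over the labels. We have not tested the algorithm experimentally.

The coefficient $\frac12$ in Step 3 gives the shortest proof, but any $\theta\in[\frac12,1)$ can be used. Comparing $S_l$ with $O_l$ then gives

$$G\le\theta\,p(P\setminus R)+\bigl[\,2\,\mathrm{OPT}-\theta\,p(R)\,\bigr],$$

and comparing $S_l$ with the empty set gives the same inequality without the bracket. We may therefore multiply the bracket by $(1-\theta)/\theta\in(0,1]$. Lemma 1 now yields

$$val(\psi)\le\theta\,val(\phi)+(1-\theta)\,\frac2\theta\,\mathrm{OPT}.$$

For $0<\epsilon\le1$ and $\theta=4/(4+\epsilon)$, we have $2/\theta=2+\epsilon/2$. The proof of Theorem 4 then gives a deterministic $(2+\epsilon)$-approximation with $O(m\,\epsilon^{-1}\log(n/\epsilon))$ minimum cuts.
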